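# Continuous tangentially convex functions are convex functions of differentiable mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a continuous function on an open subset of $\mathbb{R}^n$ is tangentially convex at every point if and only if it is the composition of a continuous convex function with a Gateaux differentiable mapping into a Banach space. One can always take the maximum functional on $C[0,1]$, so the result is a converse of Danskin's theorem. For locally Lipschitz functions the mapping can be chosen Fréchet differentiable. Already for Lipschitz functions of one variable, $C[0,1]$ cannot be replaced by a Hilbert space or by any space with separable dual, and finite dimensional spaces do not suffice even if the outer function is only required to be locally Lipschitz and Clarke regular.

## 1 Introduction

In [11], Martínez-Legaz unified two KKT type theorems for convex feasible sets: that of Lasserre [8], for differentiable constraints, and that of Dutta and Lalitha [5], for Clarke regular ones. The common framework was Pshenichnyi's class of tangentially convex functions [14], whose directional derivatives are convex in the direction. This definition is pointwise, and it imposes no relation between the derivatives at different points. In [11], as in recent work [10, 12], the extent of the class is illustrated by examples obtained from convex, regular and differentiable functions through sums and products. One may therefore ask what else the unifying class contains. Is every tangentially convex function built from a convex or regular ingredient and a differentiable one?

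For continuous functions the answer is affirmative, provided that one passes through an infinite dimensional space. Our main result (Theorem 9) states that such a function is tangentially convex everywhere exactly when it has the form
$$f(x)=\max_{t\in[0,1]}F(x)(t)$$
for a continuous Gateaux differentiable mapping $F$ with values in $C[0,1]$. If $f$ is locally Lipschitz, $F$ can be taken Fréchet differentiable. Consequently, for continuous and everywhere tangentially convex data, the KKT conditions of [11] are the classical ones for a semi-infinite problem with Gateaux differentiable data (Corollary 11). A large intermediate space is indispensable, since no space with separable dual will do (Theorem 13). In finite dimensions the answer is negative even for Clarke regular outer functions (Theorem 14).

That maxima of this kind are tangentially convex goes back to Danskin [3] and Pshenichnyi [14]. The closest converse results we know are Spingarn's characterization of lower-$C^1$ functions by strict submonotonicity of the Clarke subdifferential [16], the corresponding theory of lower-$C^2$ functions [15, Chapter 10], and the representations of semiconvex functions in [4]. They concern proper subclasses of the regular functions and rely on estimates that are locally uniform in the base point. No such estimates are available here. The known structural results for general directionally differentiable functions, such as [9, 18], are of a different nature, as they bound the size of exceptional sets.

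It is classical that a regular subgradient is the gradient of a smooth minorant touching the function [15, Proposition 8.5]. The difficulty is to choose all these minorants so that they are equidifferentiable at every point. We do this by selecting approximate subgradients coherently across scales, using the finiteness principle of Fefferman and Shvartsman [6]. Functions that are not Hadamard directionally differentiable are then handled by a decomposition of independent interest (Proposition 8).

Throughout, $B(x,r)$ is the closed Euclidean ball, $B_r:=B(0,r)$, and $D:=\{1,\frac12,\frac14,\dots\}$. Smooth means $C^\infty$. Derivatives of mappings into Banach spaces are taken in norm, and Gateaux derivatives are linear.

## 2 Results

Our first result concerns convex sets that are almost increasing.

**Proposition 1** *Let $K(r)$, $r\in D$, be nonempty compact convex subsets of $\mathbb{R}^n$. For $s\le t$ in $D$, let $\rho(s,t)$ be the least $\varepsilon\ge0$ such that $K(s')\subseteq K(t')+B_\varepsilon$ for all $s',t'\in D$ with $s\le s'\le t'\le t$. Then there exist $v_r\in K(r)$ such that $\|v_s-v_t\|\le\gamma\rho(s,t)$ whenever $s\le t$, where $\gamma$ depends only on $n$.*

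**Proof.** We use the following case of [6, Theorem 1.2]. Suppose that a mapping assigns nonempty compact convex subsets of $\mathbb{R}^n$ to the points of a pseudometric space, and that its restriction to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then it has a $\gamma_0\lambda$-Lipschitz selection, with $\gamma_0$ depending only on $n$.

Extend $\rho$ symmetrically. It increases with the interval $[s,t]$, and composing inclusions gives $\rho(s,u)\le\rho(s,t)+\rho(t,u)$ for $s\le t\le u$. Hence $\rho$ is a pseudometric. Given $r_1<\dots<r_N$ with $N\le2^n$, take any $w_1\in K(r_1)$, and then successively $w_{i+1}\in K(r_{i+1})$ with $\|w_{i+1}-w_i\|\le\rho(r_i,r_{i+1})$. By monotonicity, $\|w_i-w_j\|\le2^n\rho(r_i,r_j)$. So the quoted theorem applies with $\lambda=2^n$. ■

In what follows, $U\subseteq\mathbb{R}^n$ is open. We recall the notions used in [11].

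**Definition 2** A function $f:U\to\mathbb{R}$ is *tangentially convex* at $y\in U$ if $f'(y,u):=\lim_{t\to0^+}(f(y+tu)-f(y))/t$ exists in $\mathbb{R}$ for all $u\in\mathbb{R}^n$ and is convex in $u$. Its *tangential subdifferential* $\partial_Tf(y)$ is then the compact convex set whose support function is $f'(y,\cdot)$.

We denote the convex model of $f$ at $y$ by
$$p_y(z):=f(y)+f'(y,z-y).$$

**Definition 3** A function $f$ is *Hadamard tangentially convex* at $y$ if it is tangentially convex at $y$ and $f(z)=p_y(z)+o(\|z-y\|)$ as $z\to y$.

When no point is mentioned, these properties are required at every point. The second one implies continuity. For locally Lipschitz functions the two coincide, because the difference quotients are equi-Lipschitz in the direction. Both properties are preserved by sums and by multiplication by nonnegative smooth functions.

We next define approximate subgradients at a given scale. Let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be bounded, with $\varphi(0)=0$, and let $Q$ be the set of convex functions $q:\mathbb{R}^n\to\mathbb{R}$ with $q(0)=0$. For $0<r\le1$ put
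$$\omega(r):=\sup_{B_r}|\varphi|,\qquad a(r):=r^2+\inf_{q\in Q}\sup_{B_r}|\varphi-q|,\qquad b(r):=a(r)+\sqrt{r\,a(r)},$$
$$K(r):=\{v\in\mathbb{R}^n:\langle v,u\rangle\le\varphi(u)+b(r)\ \ \forall u\in B_r\}.$$
The functions $\omega,a,b$ are nondecreasing. For each $r$ there is $q_r\in Q$ with $|\varphi-q_r|\le a(r)$ on $B_r$. The set $K(r)$ is closed and convex, and it contains $\partial q_r(0)$. It is also bounded, since
$$r\|v\|\le\omega(r)+b(r)\qquad\forall v\in K(r).\tag{1}$$

**Lemma 4** *Let $0<\eta\le\frac1{10}$ and let $s<t$ belong to $D$. If some $q\in Q$ satisfies*
$$r^2+\sup_{B_r}|\varphi-q|\le\eta^2r\tag{2}$$
*for every real $r\in[s,t]$, then $K(s)\subseteq K(t)+B_{4\eta}$.*

**Proof.** Inequality (2) gives $a(r)\le\eta^2r$ and $b(r)\le2\eta r$. Set $a:=a(t)$ and $\tau:=\sqrt{ta}$. Then $\tau\le t$, $a\le\eta\tau$ and $b(t)=a+\tau$. Let $v\in K(s)$.

We first make an observation of Brøndsted–Rockafellar type. Suppose that $0<\sigma\le t$, $c\ge0$, and
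$$\langle v,\cdot\rangle\le\varphi+c\ \text{ on }B_\sigma,\qquad c':=c+a\le\tau.\tag{3}$$
We claim that $\operatorname{dist}(v,K(t))\le c'/\sigma$. The concave function $\langle v,\cdot\rangle-q_t$ vanishes at $0$ and is at most $c'$ on $B_\sigma$. Hence
$$\langle v,u\rangle-\frac{c'}{\sigma}\|u\|\le q_t(u)+c'\qquad\forall u\in\mathbb{R}^n.$$
By separation, some affine function $\langle w,\cdot\rangle+\beta$ lies between the two sides. Comparison with the left side gives $\beta\ge0$ and $\|w-v\|\le c'/\sigma$. Comparison with the right side then gives $\langle w,\cdot\rangle\le\varphi+a+c'\le\varphi+b(t)$ on $B_t$. Thus $w\in K(t)$, which proves the claim.

If $s\ge\tau$, take $\sigma=s$ and $c=b(s)$. Since $s\le t/2$, we have $c'\le2a+\tau/\sqrt2\le(2\eta+1/\sqrt2)\tau\le\tau$. So (3) holds, and $c'/\sigma\le3\eta$.

If $s<\tau$, note that $\langle v,\cdot\rangle-q\le(2\eta+\eta^2)s$ on $B_s$. By concavity, $\langle v,\cdot\rangle-q\le(2\eta+\eta^2)\tau$ on $B_\tau$. Using (2) with $r=\tau$, we obtain (3) with $\sigma=\tau$ and $c=3\eta\tau$. In this case $c'/\sigma\le4\eta$. ■

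Let $\ell_\infty(\mathbb{R}^n)$ be the space of bounded real families indexed by $\mathbb{R}^n$, with the supremum norm.

**Proposition 5** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be bounded and Hadamard tangentially convex. Then there are functions $g_x\le f$ $(x\in\mathbb{R}^n)$ with $g_x(x)=f(x)$ such that $\Phi(z):=(g_x(z))_{x\in\mathbb{R}^n}$ defines a Fréchet differentiable mapping from $\mathbb{R}^n$ into $\ell_\infty(\mathbb{R}^n)$.*

**Proof.** Let $M:=\sup|f|$. Fix a smooth $\chi:\mathbb{R}^n\to[0,1]$ equal to $1$ on $B_{1/2}$ and to $0$ outside $B_1$. For $r\in D$ put $\zeta_r(u):=\chi(u/r)-\chi(2u/r)$. The function $\zeta_r$ is nonnegative and supported in $\{r/4\le\|u\|\le r\}$, and its gradient is $O(1/r)$. Moreover, $\sum_r\zeta_r(u)=\chi(u)$ for $u\ne0$.

Given $x$, consider $\omega,a,b,K$ for the function $\varphi(u):=f(x+u)-f(x)$, and choose $v_r\in K(r)$ by Proposition 1. Define
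$$G(u):=\sum_{r\in D}\zeta_r(u)\big(\langle v_r,u\rangle-b(r)\big)-2M(1-\chi(u)),\qquad g_x(z):=f(x)+G(z-x).$$
Then $G(0)=0$ and $G\le\varphi$, so $g_x(x)=f(x)$ and $g_x\le f$. Since $\omega\le2M$ and $a\le1+2M$, (1) shows that $b(r)$ and $r\|v_r\|$ are bounded in terms of $M$ alone. In particular, $\Phi$ takes values in $\ell_\infty(\mathbb{R}^n)$.

Fix $y$, and let $L$ be a Lipschitz constant of $p_y$. The letter $C$ will denote constants depending only on $n$, $\chi$ and $L$. We shall show that, for each $\eta\in\,]0,\frac1{10}]$, there is a linear mapping $A_\eta:\mathbb{R}^n\to\ell_\infty(\mathbb{R}^n)$ such that
$$\|\Phi(z)-\Phi(y)-A_\eta(z-y)\|\le C\eta\|z-y\|\quad\text{for all }z\text{ near }y.\tag{4}$$
This suffices. Indeed, (4) yields $\|A_\eta-A_{\eta'}\|\le C(\eta+\eta')$, and the limit of $A_\eta$ as $\eta\to0$ is the Fréchet derivative of $\Phi$ at $y$.

Choose $\delta\in D$ such that $\delta\le\eta^2/2$ and $|f(z)-p_y(z)|\le\frac{\eta^3}{6}\|z-y\|$ on $B(y,2\delta)$. We define the $x$-th coordinate of $A_\eta$ according to the size of $d:=\|x-y\|$.

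If $d>\delta/8$, only the terms with $r\ge\delta/16$ contribute to $g_x$ on $B(y,\delta/16)$. So the first and second derivatives of $g_x$ are bounded on that ball, uniformly in such $x$. We take $\nabla g_x(y)$ as the coordinate of $A_\eta$. Taylor's formula gives the estimate in (4) for all these coordinates on a common neighbourhood of $y$.

Now let $d\le\delta/8$, and set $q(u):=p_y(x+u)-p_y(x)$. For every positive $r\in[\eta d,\delta]$,
$$\sup_{B_r}|\varphi-q|\le\frac{\eta^3}{6}(2d+r)\le\frac{\eta^2}{2}r.$$
For these $r$, therefore, (2) holds, $b(r)\le2\eta r$ and $\omega(r)\le(L+1)r$. We take $v:=v_\delta$ as the coordinate of $A_\eta$; by (1), $\|v\|\le L+2$. Lemma 4 and Proposition 1 give
$$\|v_r-v\|\le4\gamma\eta\qquad(r\in D,\ \eta d\le r\le\delta).$$
At the smaller scales, (1) and monotonicity give
$$r\|v_r\|+b(r)\le\omega(\eta d)+2b(\eta d)\le(L+2)\eta d\qquad(r\in D,\ r<\eta d).$$
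On $B_{1/2}$ we have
$$H(u):=G(u)-\langle v,u\rangle=\sum_{r\in D}\zeta_r(u)\big(\langle v_r-v,u\rangle-b(r)\big).$$
At $u\ne0$, only the at most three scales $r\in[\|u\|,4\|u\|]$ contribute to $H$ and $\nabla H$. The preceding estimates thus imply, for $u\in B_{\delta/4}$,
$$|H(u)|\le C\eta(\|u\|+d),\qquad\text{and}\qquad\|\nabla H(u)\|\le C\eta\ \text{ if }\|u\|>\eta d.\tag{5}$$
Let $\|z-y\|\le\delta/8$, so that the segment from $y-x$ to $z-x$ lies in $B_{\delta/4}$. If $\|z-y\|<d/2$, the second estimate in (5) holds along this segment. Otherwise $d\le2\|z-y\|$ and $\|z-x\|\le3\|z-y\|$, and we apply the first estimate at both endpoints. In either case
$$|g_x(z)-g_x(y)-\langle v,z-y\rangle|=|H(z-x)-H(y-x)|\le C\eta\|z-y\|.$$
This proves (4). ■

To remove the Hadamard assumption we need two lemmas. The first one says that a continuous function can be far from its model only on thin sets.

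**Lemma 6** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuous, and tangentially convex at $y$. For every $\varepsilon>0$ there is $c>0$ such that, whenever $t:=\|z-y\|$ is positive and small enough, $B(z,\varepsilon t)$ contains a ball of radius $ct$ on which $|f-p_y|\le\varepsilon t$.*

**Proof.** The sets
$$E_N:=\{u:|f(y+tu)-p_y(y+tu)|\le\varepsilon t\ \ \forall t\in\,]0,1/N]\}$$
are closed, increase with $N$ and cover $\mathbb{R}^n$. Cover the unit sphere by finitely many balls of radius $\varepsilon/2$. By Baire's theorem, each of them contains a ball lying in some $E_N$, and we may use a common $N$ and a common radius $c$. If $t\le1/N$, one of these smaller balls, say $B$, lies in $B((z-y)/t,\varepsilon)$. Then $y+tB$ has the required property. ■

The second lemma is in the spirit of the extension theorem for differentiable functions in [1].

**Lemma 7** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuous and tangentially convex, and let $P\subseteq\mathbb{R}^n$ be nonempty and closed. There are an open set $V$ meeting $P$ and a function $\psi:\mathbb{R}^n\to\mathbb{R}$, equal to $f$ on $P$, such that $\psi(z)=p_y(z)+o(\|z-y\|)$ as $z\to y$, for every $y\in P\cap V$.*

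**Proof.** Let $e_1,\dots,e_n$ be the standard basis. For $N\in\mathbb{N}$, consider the set of pairs $(y,u)\in P\times B_1$ such that
$$|f(y+tw)-f(y)|\le Nt\qquad\forall t\in\,]0,1/N],\ \forall w\in\{u,\pm e_1,\dots,\pm e_n\}.$$
These sets are closed and cover $P\times B_1$. By Baire's theorem, one of them contains a nonempty product $(P\cap V)\times B(u_0,\kappa)$, with $V$ open and $\kappa>0$. By sublinearity of $f'(y,\cdot)$, for every $y\in P\cap V$ the model $p_y$ is Lipschitz with constant $L:=N\sqrt n$. Fix such a point $y$; the definition of $\psi$ will not depend on it.

We first show that
$$f(y')=p_y(y')+o(\|y'-y\|)\qquad\text{as }y'\to y,\ y'\in P.\tag{6}$$
Let $0<\lambda<\frac12$ and $t:=\|y'-y\|>0$. The ball $y'+\lambda tB(u_0,\kappa)$ has radius $\lambda\kappa t$, and the distance from its centre to $y$ lies in $[t/2,2t]$. For small $t$, Lemma 6 with $\varepsilon=\lambda\kappa/2$ gives a point $z'$ in this ball with $|f(z')-p_y(z')|\le\lambda t$. Moreover, $|f(z')-f(y')|\le N\lambda t$ and $\|z'-y'\|\le\lambda t$. Hence $|f(y')-p_y(y')|\le(N+1+L)\lambda t$, which proves (6).

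For $z\notin P$ put $d:=\operatorname{dist}(z,P)$ and $d_j:=2^{-j}d$. Let $\psi_0(z)$ be the value of $f$ at a point of $P$ nearest to $z$. For $j\ge1$, consider the balls contained in $B(z,d_j)$ on which the oscillation of $f$ is at most $d_j$. Choose one whose radius is at least half the supremum of their radii, and let $\psi_j(z)$ be the value of $f$ at its centre. Write $t:=\|z-y\|$, so that $d\le t$. By (6),
$$|\psi_0(z)-p_y(z)|\le Ld+o(t).\tag{7}$$
Set $\Lambda:=L+2$. We claim that, for fixed $j\ge0$ and $\theta\in\,]0,1[$,
$$|\psi_j(z)-p_y(z)|\le\Lambda d_j\qquad\text{if }d\ge\theta t\text{ and }t\text{ is small enough}.\tag{8}$$

For $j=0$ this follows from (7). For $j\ge1$, apply Lemma 6 with $\varepsilon:=2^{-j}\theta/4$, decreasing $c$ so that $Lc\le\varepsilon$. We obtain a ball of radius $ct$ in $B(z,d_j)$ on which the oscillation of $f$ is at most $2\varepsilon t+2Lct\le d_j$. So the ball chosen to define $\psi_j(z)$ has radius at least $ct/2$. Its centre $z^*$ satisfies $t/2\le\|z^*-y\|\le2t$. By Lemma 6 with $c/4$ in place of $\varepsilon$, for small $t$ the chosen ball contains a point $z'$ with $|f(z')-p_y(z')|\le ct/2\le d_j$. Since $|f(z^*)-f(z')|\le d_j$ and $|p_y(z')-p_y(z)|\le Ld_j$, (8) follows.

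Let $\Delta_j(z)$ be the point of $[-2\Lambda d_j,2\Lambda d_j]$ nearest to $\psi_{j+1}(z)-\psi_j(z)$. Define $\psi:=\psi_0+\sum_{j\ge0}\Delta_j$ outside $P$, and $\psi:=f$ on $P$. Fix $j$ and $\theta$, and let $z\notin P$ tend to $y$. If $d<\theta t$, then (7) and $|\psi(z)-\psi_0(z)|\le4\Lambda d$ give $|\psi(z)-p_y(z)|\le5\Lambda\theta t+o(t)$. If $d\ge\theta t$ and $t$ is small, (8) shows that $\Delta_i(z)=\psi_{i+1}(z)-\psi_i(z)$ for all $i<j$. Then $|\psi(z)-\psi_j(z)|\le4\Lambda d_j$, and so $|\psi(z)-p_y(z)|\le5\Lambda2^{-j}t$. Since $j$ and $\theta$ are arbitrary, these estimates and (6) prove the lemma. ■

**Proposition 8** *Every continuous tangentially convex function $f:\mathbb{R}^n\to\mathbb{R}$ is the sum of a Hadamard tangentially convex function and a continuous Gateaux differentiable function.*

**Proof.** Let $\Omega$ be the union of all open sets on which $f$ has such a decomposition. A smooth partition of unity gives a decomposition $f=f_1+w_1$ on $\Omega$ itself, with $f_1$ Hadamard tangentially convex. Suppose that $P:=\mathbb{R}^n\setminus\Omega$ is nonempty. Take $V$ and $\psi$ from Lemma 7, and write $d(z):=\operatorname{dist}(z,P)$.

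Each $z\in V\setminus P$ is the centre of an open ball in $V\setminus P$, of radius at most $\min\{d(z)^2,d(z)/2\}$, on which $|f_1-f_1(z)|\le d(z)^2$. Take a locally finite smooth partition of unity $(\theta_i)$ on $V\setminus P$, with $\theta_i$ supported in such a ball centred at $z_i$. Define
$$f_2:=f_1+\sum_i\theta_i\big(\psi(z_i)-f_1(z_i)\big)\ \text{ on }V\setminus P,\qquad f_2:=f\ \text{ on }V\cap P.$$
On $V\setminus P$ the difference $f_2-f_1$ is smooth. Hence, on that set, $f_2$ is Hadamard tangentially convex and $f-f_2$ is Gateaux differentiable.

Let $y\in V\cap P$ and $z\in V\setminus P$. If $\theta_i(z)\ne0$, then $d(z_i)\le2d(z)\le2\|z-y\|$. So both $\|z_i-z\|$ and $|f_1(z)-f_1(z_i)|$ are at most $4\|z-y\|^2$. Therefore
$$f_2(z)=\sum_i\theta_i(z)\big(\psi(z_i)+f_1(z)-f_1(z_i)\big)=p_y(z)+o(\|z-y\|).$$
The same expansion holds for $z\in V\cap P$, where $f_2=\psi$. Thus $f_2$ is Hadamard tangentially convex at $y$, and $f-f_2$ has Gateaux derivative $0$ at $y$. As $f$ and $f_2$ are continuous on $V$, we conclude that $V\subseteq\Omega$, a contradiction. ■

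We can now prove our main result.

**Theorem 9** *Let $U\subseteq\mathbb{R}^n$ be open and $f:U\to\mathbb{R}$ be continuous. The following are equivalent:*

*(i) $f$ is tangentially convex at every point of $U$.*

*(ii) There is a continuous Gateaux differentiable mapping $F:U\to C[0,1]$ such that $f(x)=\max_{t\in[0,1]}F(x)(t)$ for all $x\in U$.*

*(iii) There are a Banach space $X$, a continuous convex function $h:X\to\mathbb{R}$ and a Gateaux differentiable mapping $F:U\to X$ such that $f=h\circ F$.*

*The equivalence also holds with "Hadamard tangentially convex" in (i) and "Fréchet differentiable" in (ii) and (iii).*

**Proof.** Clearly (ii) implies (iii). Assume (iii). Since $h$ is locally Lipschitz,
$$f(x+u)=h\big(F(x)+F'(x)u\big)+o(\|u\|)$$
along every ray, and uniformly in the direction in the Fréchet case. The first term on the right is a finite convex function of $u\in\mathbb{R}^n$, hence Hadamard tangentially convex. This gives both versions of (i).

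Assume (i). Take a locally finite smooth partition of unity $(\theta_i)$ on $U$ with compact supports. Take also smooth functions $\chi_i\ge0$, whose supports are compact and form a locally finite family in $U$, such that $\chi_i=1$ on the support of $\theta_i$. Extended by zero, $\theta_if$ is continuous and tangentially convex on $\mathbb{R}^n$. Write $\theta_if=f_i+w_i$ as in Proposition 8, taking $w_i=0$ in the Hadamard case. Apply Proposition 5 to the bounded function $\chi_if_i$ to obtain $\Phi_i$, and put
$$\Phi:=\sum_i\chi_i\,(\Phi_i+\chi_iw_i\mathbf 1):U\to\ell_\infty(\mathbb{R}^n),$$
where $\mathbf 1$ is the constant family. This mapping is continuous and Gateaux differentiable, and it is Fréchet differentiable in the Hadamard case. Every coordinate of $\Phi(x)$ is at most $\sum_i\chi_i(x)^2\theta_i(x)f(x)=f(x)$, with equality for the $x$-th coordinate. Hence $f(x)=\sup\Phi(x)$.

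The closed linear span $Y$ of $\Phi(U)$ is separable and contains the directional derivatives of $\Phi$. The set
$$T:=\{\ell\in Y^*:\ell(\xi)\le\sup\xi\ \ \forall\xi\in Y\}$$
is convex, and it is compact and metrizable in the weak$^*$ topology. By the Hahn–Banach theorem, $\sup\xi=\max_{\ell\in T}\ell(\xi)$ for $\xi\in Y$. Take a continuous surjection from the Cantor set onto $T$ and extend it affinely over the gaps. This gives a weak$^*$ continuous surjection $t\mapsto\ell_t$ from $[0,1]$ onto $T$. The formula $(J\xi)(t):=\ell_t(\xi)$ defines a bounded linear operator $J:Y\to C[0,1]$, and $F:=J\circ\Phi$ satisfies (ii). ■

**Corollary 10** *Every locally Lipschitz tangentially convex function on $U$, and in particular every locally Lipschitz Clarke regular function, has the representation (ii) with $F$ Fréchet differentiable.*

**Proof.** Such functions are Hadamard tangentially convex. ■

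One cannot require $F$ to be continuously differentiable, since $f$ would then be lower-$C^1$, and hence regular. In the next statement we write $F(x,t)$ for $F(x)(t)$, and cone denotes the generated convex cone, with the origin included.

**Corollary 11** *Let $f,g_1,\dots,g_m:U\to\mathbb{R}$ be continuous and tangentially convex, and let $F,G_1,\dots,G_m$ represent them as in (ii). Then*
$$\partial_Tf(x)=\operatorname{conv}\{\nabla_xF(x,t):F(x,t)=f(x)\},$$
*and likewise for each $g_i$. At a point $\bar x$ with $g_i(\bar x)\le0$ for all $i$, there exist $\lambda_i\ge0$ such that $0\in\partial_Tf(\bar x)+\sum_i\lambda_i\partial_Tg_i(\bar x)$ and $\lambda_ig_i(\bar x)=0$ for all $i$ if and only if*
$$0\in\operatorname{conv}\{\nabla_xF(\bar x,t):F(\bar x,t)=f(\bar x)\}+\operatorname{cone}\{\nabla_xG_i(\bar x,t):G_i(\bar x,t)=0\}.$$

**Proof.** The derivative of the maximum functional at $\xi$ in the direction $\zeta$ is $\max\{\zeta(t):\xi(t)=\max\xi\}$. So $f'(x,\cdot)$ is the support function of $\{\nabla_xF(x,t):F(x,t)=f(x)\}$. This set is compact, because the partial derivatives of $F$ at $x$ belong to $C[0,1]$. This proves the formula, and the equivalence follows by substitution. ■

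It remains to see that the intermediate space must be large. Our examples have one variable; regarded as functions of the first coordinate, they serve in every dimension. A function on $\mathbb{R}$ is tangentially convex exactly when it has finite one-sided derivatives satisfying $f'_-\le f'_+$.

**Lemma 12** *Let $S_1,S_2,\dots$ be countable $G_\delta$ subsets of $\mathbb{R}$. There is a $1$-Lipschitz tangentially convex function $f:\mathbb{R}\to\mathbb{R}$, differentiable outside $\bigcup_kS_k$, such that $f'_+-f'_-\ge2^{1-k}$ on $S_k$ for every $k$.*

**Proof.** It suffices to find, for each countable $G_\delta$ set $S$, a $1$-Lipschitz function $f_S$ with $f_S(0)=0$ that is differentiable outside $S$ and has left and right derivatives $-1$ and $1$ on $S$. One then takes $f:=\sum_k2^{-k}f_{S_k}$, whose one-sided derivatives can be computed termwise.

Enumerate $S$ without repetitions as $s_1,s_2,\dots$, and write $S=\bigcap_iO_i$ with $O_i$ open and decreasing. Choose $r_i>0$ so that $J_i:=B(s_i,r_i)\subseteq O_i\setminus\{s_1,\dots,s_{i-1}\}$. Every real number lies in only finitely many $J_i$. Take continuous functions $\chi_i:\mathbb{R}\to[0,1]$ vanishing outside $J_i':=B(s_i,2^{-i}r_i)$, with $\chi_i(s_i)=1$. Put
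$$\sigma_0:=0,\qquad\sigma_i:=(1-\chi_i)\sigma_{i-1}+\chi_i\operatorname{sign}(\cdot-s_i).$$
Then $|\sigma_i|\le1$, and $\sigma_i$ is continuous except at $s_1,\dots,s_i$, where its left and right limits are $-1$ and $1$. Let $\sigma$ be the pointwise limit of this sequence (its last term if $S$ is finite), and set $f_S(x):=\int_0^x\sigma$.

Fix $x$, and let $N$ be so large that $x\notin J_i$ for $i>N$. The one-sided limits of $\sigma_N$ at $x$ are the same for all such $N$. If $i>N$ and $J_i'$ meets $B(x,t)$, then $r_i\le2t$, so $J_i'$ has length at most $2^{2-i}t$. Hence $\int_{B(x,t)}|\sigma-\sigma_N|\le2^{3-N}t$. Letting $t\to0$ and then $N\to\infty$, we see that those one-sided limits are the one-sided derivatives of $f_S$ at $x$. ■

Both of the following proofs use the same reduction. Let $F:\mathbb{R}\to X$ be differentiable and $h:X\to\mathbb{R}$ be locally Lipschitz. Baire's theorem, applied to the closed sets $\{x:\|F(x+t)-F(x)\|\le N|t|\text{ for }|t|\le1/N\}$, shows that $F$ is Lipschitz on some interval. After shrinking this interval and replacing $(F,h)$ by $(\Lambda F,h(\cdot/\Lambda))$ for a large $\Lambda$, we obtain a nonempty open interval $I$ and $M>0$ such that
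$$F\text{ is }M\text{-Lipschitz on }I\text{ and }h\text{ is }1\text{-Lipschitz on a neighbourhood of }F(I).\tag{9}$$

The next proof adapts Szlenk's ordinal index method [17], with the weak$^*$ dentability index (see [7]).

**Theorem 13** *For every Banach space $X$ with separable dual there is a Lipschitz tangentially convex function $f:\mathbb{R}\to\mathbb{R}$ that is not of the form $h\circ F$ with $h:X\to\mathbb{R}$ continuous and convex and $F:\mathbb{R}\to X$ differentiable. Moreover, a single function $f$ has this property for all Hilbert spaces $X$.*

**Proof.** For $\varepsilon>0$, let $W_\varepsilon^0$ be the closed unit ball of $X^*$. Obtain $W_\varepsilon^{\beta+1}$ from $W_\varepsilon^\beta$ by removing every weak$^*$ open half-space whose intersection with $W_\varepsilon^\beta$ has norm diameter at most $\varepsilon$. At limit ordinals, take intersections. All these sets are convex and weak$^*$ compact.

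Since $X^*$ is separable, each of its nonempty bounded subsets has nonempty intersections of arbitrarily small diameter with weak$^*$ open half-spaces [13, Chapter 2]. So the sets $W_\varepsilon^\beta$ decrease strictly until they are empty. This happens at a countable ordinal, because the ball is weak$^*$ compact and metrizable. Fix a countable ordinal $\alpha$ such that $W_{1/l}^\alpha=\emptyset$ for all $l\in\mathbb{N}$.

For $A\subseteq\mathbb{R}$, let $A'$ be the set of points of $A$ at which $A$ accumulates from both sides. Denote the transfinite iterates of this operation by $A^{(\beta)}$, again with intersections at limit ordinals. For each countable $\beta$ there is a countable compact set $A_\beta\subseteq[-1,1]$ with $0\in A_\beta^{(\beta)}$. Indeed, let $A_0:=\{0\}$. For $\beta>0$, take a sequence $(\beta_l)$ of ordinals less than $\beta$ in which each of them occurs infinitely often, and set
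$$A_\beta:=\{0\}\cup\bigcup_{l\ge1}\big(\{-2^{-l},2^{-l}\}+2^{-l-2}A_{\beta_l}\big).$$
Every iterate of order less than $\beta$ contains infinitely many of the pairs $\pm2^{-l}$, so $0\in A_\beta^{(\beta)}$.

Let $S_k$ be an affine copy of $A_\alpha$ inside the $k$-th open interval with rational endpoints, and take $f$ from Lemma 12. Suppose that $f=h\circ F$ as in the statement, with (9). Choose $k$ such that $S_k\subseteq I$, and then $\varepsilon=1/l<2^{-k}/M$. We prove by induction on $\beta$ that
$$\partial h(F(x))\cap W_\varepsilon^\beta\ne\emptyset\qquad\forall x\in S_k^{(\beta)}.\tag{10}$$
The case $\beta=0$ follows from (9), and the limit case from compactness.

Let $x\in S_k^{(\beta+1)}$. Take $x_i\in S_k^{(\beta)}$ strictly decreasing to $x$, and $\ell_i\in\partial h(F(x_i))\cap W_\varepsilon^\beta$. A subsequence of $(\ell_i)$ converges weak$^*$ to some $\ell^+\in\partial h(F(x))\cap W_\varepsilon^\beta$. The subgradient inequality gives
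$$\ell_i\big(F(x_i)-F(x)\big)\ge f(x_i)-f(x).$$
Dividing by $x_i-x$ and passing to the limit, we get $\ell^+(F'(x))\ge f'_+(x)$. Approaching from the left yields $\ell^-$ in the same intersection with $\ell^-(F'(x))\le f'_-(x)$. Thus $\|\ell^+-\ell^-\|\ge2^{1-k}/M>2\varepsilon$. A half-space containing the midpoint of $\ell^+$ and $\ell^-$ contains one of these two points, so it meets $W_\varepsilon^\beta$ in a set of diameter greater than $\varepsilon$. Hence the midpoint belongs to $\partial h(F(x))\cap W_\varepsilon^{\beta+1}$.

This proves (10), which is absurd for $\beta=\alpha$. Finally, since $F$ has separable range, a representation through any Hilbert space yields one through $\ell_2$. So the function obtained for $X=\ell_2$ proves the last assertion. ■

Our last result concerns the two classes of functions unified in [11].

**Theorem 14** *There is a Lipschitz tangentially convex function $f:\mathbb{R}\to\mathbb{R}$ that is not of the form $h\circ F$ for any $m\in\mathbb{N}$, any locally Lipschitz Clarke regular $h:\mathbb{R}^m\to\mathbb{R}$ and any differentiable $F:\mathbb{R}\to\mathbb{R}^m$.*

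**Proof.** We construct nowhere dense compact sets $P_k$ and countable $G_\delta$ sets $S_k$ such that $P_k$ contains the $k$-th rational number, $P_k\subseteq\operatorname{cl}S_k$, and $P_{k+1}$ has Lebesgue density $1$ at every point of $S_k$.

Let $P_1$ consist of the first rational. Given $P_k$, let $S_k$ be the union of a sequence of finite sets that are disjoint from $P_k$ and converge to it in the Hausdorff distance. Then $Z:=\operatorname{cl}S_k=S_k\cup P_k$ is compact and nowhere dense, and $S_k=Z\setminus P_k$ is a $G_\delta$ set. Take a dense sequence $(y_j)_{j\ge1}$ in $\mathbb{R}\setminus Z$. From a compact interval containing $Z$ in its interior, remove the open intervals with centres $y_j$ and radii $2^{-j}\min\{1,\operatorname{dist}(y_j,Z)^2\}$. For $x\in Z$, those that meet $B(x,t)$ have total length at most $8t^2$. Adding the $(k+1)$-th rational to what remains, we obtain $P_{k+1}$.

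Take $f$ from Lemma 12, and suppose that $f=h\circ F$ as in the statement, with (9). For $x\in I$ and $u\in\mathbb{R}^m$ put
$$N_x(u):=h'(F(x),u)+h'(F(x),-u).$$
By regularity, $h'$ is the Clarke directional derivative. Hence $N_x$ is a seminorm, $N_x(u)\le2\|u\|$, and $N_x(u)$ is upper semicontinuous in $(x,u)$ [2, Proposition 2.1.1]. Moreover, $N_x(F'(x))=f'_+(x)-f'_-(x)$.

We show by induction that for every $l\ge0$ there is $k$ with the following property: for each $\eta>0$ there exist $y\in P_k\cap I$ and an $l$-dimensional subspace $E\subseteq\mathbb{R}^m$ such that $N_y<\eta$ on the unit sphere of $E$. For $l=m+1$ this is the desired contradiction.

For $l=0$, choose any $k$ with $P_k\cap I\ne\emptyset$. Assume the property for $l$ and $k$, and take $y$ and $E$ corresponding to some $\eta\le2^{-k}/M$. The set $O$ of points $x\in I$ such that $N_x<\eta$ on the unit sphere of $E$ is open and contains $y$. So it contains some $x\in S_k$, and
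$$2^{1-k}\le N_x(F'(x))\le\eta M+2\operatorname{dist}(F'(x),E).$$
Hence there is a unit vector $e\perp E$ with $\langle e,F'(x)\rangle\ge2c$, where $c:=2^{-k-2}$.

The set of points $y'\in P_{k+1}\cap O$ with $\langle e,F'(y')\rangle>c$ has positive measure. Otherwise, since $F$ is Lipschitz on $I$ and $P_{k+1}$ has density $1$ at $x$, integration would give $\langle e,F'(x)\rangle\le c$. Choose such a point $y'$ outside the countable set $\bigcup_jS_j$, so that $N_{y'}(F'(y'))=0$.

The subspace $E+\mathbb{R}F'(y')$ has dimension $l+1$. If $u+\lambda F'(y')$ is a unit vector, with $u\in E$, then $|\lambda|\le1/c$ and $\|u\|\le1+M/c$. Therefore
$$N_{y'}\big(u+\lambda F'(y')\big)\le\eta(1+M/c).$$
As $c$ does not depend on $\eta$, the property holds for $l+1$ and $k+1$. ■

**Remark 15** *The compositions considered in Theorem 14 include all differentiable functions and all locally Lipschitz regular ones. By the calculus of regular functions [2, Section 2.3], they are stable under sums, finite maxima and products of nonnegative members (for products, first replace $h$ by $\max\{h,0\}$). So finitely many of these operations never produce the function of Theorem 14, although Theorem 9 represents it by a single composition. We do not know whether $C[0,1]$ can be replaced in Theorem 9 by every separable space with nonseparable dual.*
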